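# Structured Compilation and Circuit Treewidth: A Threshold on Arity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Circuits of small treewidth can be compiled to small d-SDNNFs. Amarilli, Capelli, Monet and Senellart proved a converse for monotone CNFs and DNFs of constant arity and degree, and asked what happens without these assumptions. We determine how far the converse extends when a formula is measured by its *circuit treewidth*, the least treewidth of an equivalent circuit. A family of CNFs or DNFs on $n$ variables, of arity $n^{o(1)}$ and with arbitrary signs and degree, has d-SDNNFs of size $2^{n^{o(1)}}$ if and only if its circuit treewidth is $n^{o(1)}$. For CNFs, the same holds for SDNNFs. The proof only uses that the function has low rank across the cuts of a v-tree. For constant arity, it bounds circuit treewidth by a polynomial in $\log n$ and the logarithm of this rank. We then show that arity $n^{o(1)}$ is the exact limit: for every $\varepsilon>0$, there are polynomial-size CNFs of arity at most $n^\varepsilon$ with polynomial-size nOBDDs, whose negations have polynomial-size uOBDDs, and whose circuit treewidth is $n^{\Omega(\varepsilon)}$.

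## 1 Introduction

A standard way to obtain a tractable representation of a Boolean function is to start from a circuit of small treewidth. Amarilli, Capelli, Monet and Senellart [2] showed that a circuit of treewidth $k$ on $n$ variables can be compiled to a structured deterministic decomposable circuit, or *d-SDNNF*, of size $n2^{O(k)}$. They also proved a converse that applies to every formula of a class. A monotone CNF of constant arity and degree needs SDNNFs of size exponential in its treewidth, and the same is true of such DNFs and d-SDNNFs. They asked what can be said when monotonicity, bounded degree or bounded arity is dropped.

The treewidth of the formula itself is then the wrong parameter. For instance, the graph of $\bigwedge_{i<j}(x_i\vee x_j)$ is a clique, but the function has an OBDD of constant width. The natural replacement is the *circuit treewidth* $\mathrm{ctw}(\varphi)$, the least treewidth of a circuit equivalent to $\varphi$ [5, 11]. The question becomes whether a formula can have a small structured representation for any reason other than being equivalent to a circuit of small treewidth.

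This paper shows that, at the scale of exponential versus subexponential size, the answer is governed by arity. Our first contribution (Sections 3 and 4) removes the assumptions of monotonicity and degree, and lets the arity grow.

**Result 1 (Corollary 3.3).** *A family of CNFs or DNFs of arity $n^{o(1)}$ has d-SDNNFs of size $2^{n^{o(1)}}$ if and only if it has circuit treewidth $n^{o(1)}$. For CNFs, this is also equivalent to having SDNNFs of size $2^{n^{o(1)}}$.*

What we prove is a statement about rank. If the communication matrices at the cuts of some v-tree have rank $2^{n^{o(1)}}$ over some field, then a formula of arity $n^{o(1)}$ has circuit treewidth $n^{o(1)}$. Thus, whenever such formulas need exponential-size d-SDNNFs, an exponential lower bound can be proved by the rank method. For constant arity, which covers the lineages of any fixed union of conjunctive queries, the bound is polynomial in $\log n$ and the logarithm of the rank (Theorem 3.2).

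Earlier converses are of a different kind. Jha and Suciu [11] and Bova and Szeider [5] bound circuit pathwidth and circuit treewidth linearly in OBDD width and SDD width. This gives nothing once the width reaches $n$. Mengel and Wallon [15] relate structured representations to the width of CNF encodings, whose auxiliary variables may be guessed rather than computed. Razgon [18] removes the degree bound for monotone 2-CNFs and OBDDs, using a different graph parameter. Recent lower bounds for negation [3, 21] and for lineages [14] concern particular functions.

The starting point of our proof is the theorem of Lovász and Saks [13] that low rank and a small cover of the zeros give an efficient two-party protocol. A circuit of small treewidth needs a single protocol that is efficient at all cuts at once; see [7] for related questions. We build it from filtrations of vector spaces, updated by multiplicative weights [12]. One step is a version of the tensor product theorem for filtered spaces [10, 20], which we prove directly.

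Our second contribution (Sections 5 and 6) is that the bound on arity cannot be relaxed.

**Result 2 (Theorem 6.1).** *For every $0<\varepsilon\le1$, there are polynomial-size CNFs of arity at most $n^\varepsilon$ and circuit treewidth $n^{\Omega(\varepsilon)}$ that have polynomial-size nOBDDs, and whose negations have polynomial-size uOBDDs.*

Hence the CNF and DNF statements of Result 1 both fail at every polynomial arity. No argument about a single cut can prove this, because our formulas have polylogarithmic two-party communication complexity for every partition. They are variants of the sink function of [6]. Their nOBDDs simulate a randomized algorithm, and the lower bound uses an adaptive adversary that works at three scales of the v-tree.

All our results concern the size of representations. We make no claim about the time needed to construct them.

## 2 Preliminaries

**Formulas and circuits.** Let $V$ be a set of $n\ge2$ variables. We identify a formula with the function that it computes. Clauses are non-empty and mention each variable at most once. The *arity* of a CNF or DNF is the largest size of a clause, so a formula of arity $a$ has at most $(2n+1)^a$ distinct clauses. Circuits have $\wedge$-, $\vee$- and $\neg$-gates and one gate per variable. Their treewidth is that of the underlying graph. We write $\log$ for $\log_2$.

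**Structured classes.** A *v-tree* is a rooted full binary tree whose leaves are the variables. Its *cuts* are the sets of variables below its nodes. An *SDNNF* is a circuit in negation normal form whose $\wedge$-gates split their variables according to a fixed v-tree. It is a *d-SDNNF* if the inputs of each $\vee$-gate are mutually exclusive. Nondeterministic and unambiguous OBDDs (*nOBDDs* and *uOBDDs*) translate to SDNNFs and d-SDNNFs, respectively, of linear size. See [2] for details. We use three known facts.

- **(K1)** A circuit of treewidth $k$ on $n$ variables has an equivalent d-SDNNF of size $n2^{O(k)}$ [2, Result 2].
- **(K2)** At each cut of its v-tree, an SDNNF of size $s$ is a union of $O(s)$ rectangles. For a d-SDNNF they can be chosen disjoint [4, 17]; see [5, Theorem 1].
- **(K3)** If the ones and the zeros of a Boolean matrix are covered by $s\ge2$ and $m\ge2$ rectangles, then its deterministic communication complexity is $O(\log s\log m)$ [1].

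**Rank.** Fix a field and a Boolean function $f$. For $X\subseteq V$, let $A_X$ be the span of the functions on $X$ obtained from $f$ by fixing all other variables. Its dimension is the rank of the communication matrix of $f$ for $(X,V\setminus X)$. If $X$ is the disjoint union of $X_1,\dots,X_b$, then
$$A_X\subseteq A_{X_1}\otimes\dots\otimes A_{X_b}, \tag{1}$$
because every subfunction on $X_i$ of an element of $A_X$ lies in $A_{X_i}$. The *log-rank width* $\mathrm{lrw}(f)$ is the minimum over v-trees of the maximum over cuts $X$ of $\log(2+\dim A_X)$.

**Lemma 2.1.** *A function with a d-SDNNF of size $s\ge2$ has log-rank width $O(\log s)$. A CNF of arity $a$ with an SDNNF of size $s\ge2$ has log-rank width $O(a\log n\log s)$.*

*Proof.* The first claim follows from (K2). For the second, the valuations that falsify a given clause form a rectangle. Apply (K2) and (K3), and recall that communication complexity bounds the logarithm of the rank. ∎

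**Pieces.** Let $\mathcal T$ be a v-tree and $\mathcal T_u$ its subtree rooted at $u$. A *piece* is a set of nodes of the form $\mathcal T_u$, or $\mathcal T_u\setminus\mathcal T_v$ with $v$ strictly below $u$. It has at most two boundary edges. We also write a piece for its set of variables.

**Lemma 2.2.** *Every v-tree has a binary hierarchy of pieces of depth $O(\log n)$. Its root is the whole tree, its leaves have one variable each, and the children of a piece are disjoint subpieces that partition its variables.*

*Proof.* Split $\mathcal T_u$ into $\mathcal T_v$ and $\mathcal T_u\setminus\mathcal T_v$, where $\mathcal T_v$ has between one third and two thirds of the variables. A piece $\mathcal T_u\setminus\mathcal T_v$ is a row of subtrees hanging from a path. At most two splits separate the median subtree from the parts above and below it, each of which has at most half of the variables. We then split the median subtree as before. So sizes shrink by a factor $2/3$ every three levels. ∎

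If $\mathcal T$ achieves $\mathrm{lrw}(f)$, then every piece $I$ satisfies $\dim A_I\le R:=4^{\mathrm{lrw}(f)}$. This follows by applying (1) to the complement of $I$.

**Protocols.** A *protocol* runs on a rooted tree whose leaves are the variables, each leaf knowing its own value. Nodes send bits along edges in an order fixed in advance, and each bit is an arbitrary function of what its sender knows. The root emits the output on an extra edge. The *cost* is the largest number of bits sent along one edge.

**Lemma 2.3.** *(i) If $f$ has a protocol of cost $c$ on a tree with at most $b$ children per node, then $\mathrm{ctw}(f)=O(bc)$. (ii) Every $f$ has a protocol of cost $O(\mathrm{ctw}(f)+1)$ on some v-tree.*

*Proof.* (i) Create gates for each transmitted bit and its negation, and put them in the bags of both ends of its edge. Put each variable and its negation in the bag of its leaf. Write each bit as a DNF in earlier gates of its sender's bag, and put each $\wedge$-gate of this DNF in its own copy of that bag.

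(ii) Take a binary tree decomposition of an optimal circuit, with one leaf for each variable. Evaluate the gates in topological order. The bags containing a gate form a subtree, and each input of the gate is already known somewhere in that subtree. So the gate can be evaluated and broadcast with two bits per edge of the subtree. Send the output to the root. To obtain a v-tree, merge subtrees without variables into their parents, and unary nodes into their children. ∎

## 3 Upper Bounds

### 3.1 Results

For a CNF or DNF $\varphi$ of arity $a$ on $n$ variables, put
$$L=2a\cdot\mathrm{lrw}(\varphi)\cdot\log n .$$
The following bounds hold over every field, with absolute constants.

**Theorem 3.1.** *Every CNF or DNF $\varphi$ satisfies $\mathrm{ctw}(\varphi)\le 2^{O(\sqrt{\log n\cdot\log L})}$.*

**Theorem 3.2.** *Every CNF or DNF $\varphi$ of arity $a$ satisfies $\mathrm{ctw}(\varphi)\le L^{O(a)}$.*

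### 3.2 Applications

**Corollary 3.3.** *For a family of CNFs or DNFs of arity $n^{o(1)}$, the following are equivalent:*

1. *the circuit treewidth is $n^{o(1)}$;*
2. *the formulas have d-SDNNFs of size $2^{n^{o(1)}}$;*
3. *their negations have d-SDNNFs of size $2^{n^{o(1)}}$;*
4. *the log-rank width is $n^{o(1)}$.*

*For CNFs, they are also equivalent to having SDNNFs of size $2^{n^{o(1)}}$.*

*Proof.* Negation changes ranks and circuit treewidth by at most one. By (K1), the first condition implies all the size conditions. Each size condition implies the fourth condition by Lemma 2.1. The fourth implies the first by Theorem 3.1. ∎

Quantitatively, for fixed $\delta>0$ and arity $n^{o(1)}$, circuit treewidth at least $n^\delta$ forces d-SDNNF size $2^{n^{\Omega(\delta^2)}}$. For constant arity, the same argument with Theorem 3.2 gives the following.

**Corollary 3.4.** *For CNFs and DNFs of fixed arity, the least d-SDNNF size, the least d-SDNNF size of the negation, $2^{\mathrm{lrw}}$ and $2^{\mathrm{ctw}}$ are quasi-polynomially related after multiplying each by $n$. For CNFs, this also holds for the least SDNNF size.*

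## 4 Proof of the Upper Bounds

We first develop the linear algebra in Section 4.1. We then prove Theorem 3.1 in Section 4.2 and Theorem 3.2 in Section 4.3. By negating if necessary, we assume that $\varphi$ is a CNF. We also assume that it is not constant.

### 4.1 Filtrations

A *filtration* of a nonzero finite-dimensional space $B$ is a chain $B=B^0\supseteq B^1\supseteq\cdots$ that is eventually zero. It is *trivial* if $B^1=0$. Its *height* is the largest $t$ with $B^t\ne0$. The *degree* of a subspace $F$ is
$$\deg F=\sum_{t\ge1}\dim(F\cap B^t).$$
To *promote* by a subspace $K$ is to replace $B^t$ by $B^t+(K\cap B^{t-1})$, simultaneously for all $t\ge1$.

There is a basis of $B$ such that $K$ and all the $B^t$ are spanned by subsets of it. The *level* of a basis vector is the largest $t$ such that it lies in $B^t$. Promotion raises by one the level of the basis vectors in $K$. A tensor product of filtered spaces is filtered by adding levels, so its height is the sum of their heights.

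For a parameter $0<\eta\le1$, the *mass* of $K$ is
$$\mu(K)=\dim K+\sum_{t\ge1}\eta(1+\eta)^{t-1}\dim(K\cap B^t).$$
Equivalently, it is the sum of $(1+\eta)^{\text{level}}$ over the basis vectors in $K$. Put $q(K)=\mu(K)/\mu(B)$.

**Lemma 4.1.**

*(a) The number $q(K)$ is a convex combination of the ratios $\dim(K\cap B^t)/\dim B^t$, with coefficients that do not depend on $K$.*

*(b) Promotion by $K$ multiplies $\mu(B)$ by $1+\eta q(K)$. The height is at most $(1+\eta)\eta^{-1}\ln\mu(B)$.*

*(c) Let $F\subseteq B_1\otimes\dots\otimes B_b$. Promoting each $B_i$ by $K_i$ raises $\deg F$ by at least $\dim(F\cap K)$, where*
$$K=\sum_i B_1\otimes\dots\otimes K_i\otimes\dots\otimes B_b. \tag{2}$$

*Proof.* Claims (a) and (b) follow from the two descriptions of mass and from $\ln(1+\eta)\ge\eta/(1+\eta)$.

For (c), let $B$ be the tensor product. The space $K$ is spanned by products of basis vectors, and each of these gains at least one level. So the new $B^t$ contains the old $B^t+(K\cap B^{t-1})$. Hence $\dim(F\cap B^t)$ increases by at least
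$$\dim(F\cap K\cap B^{t-1})-\dim(F\cap K\cap B^t).$$
The sum over $t\ge1$ telescopes. ∎

In particular, start from the trivial filtration and perform promotions with values $q_1,\dots,q_S$. The resulting height is at most
$$(1+\eta)\Big(\eta^{-1}\ln\dim B+\sum_i q_i\Big). \tag{3}$$

Now let $G$ be a non-empty finite set, and let $B$ come with subspaces $(K_C)_{C\in G}$. Quotients of $B$ come with the images of these subspaces. We call $B$ *$\tau$-flat* if
$$\sum_{C\in G}\dim(F\cap K_C)\le\tau\dim F\qquad\text{for every subspace }F\subseteq B.$$
By Lemma 4.1(a), this implies $\sum_Cq(K_C)\le\tau$ for every filtration. The next lemma is the version of the tensor product theorem [10, 20] that we need.

**Lemma 4.2.** *If each $B_i$ is $\tau_i$-flat, with $\tau_i\ge0$, then $\bigotimes_iB_i$ is $(\sum_i\tau_i)$-flat for the subspaces given by (2).*

*Proof.* Suppose that $F\ne0$ violates the claim. Put $p_C=\dim(F\cap K_C)/\dim F$, and write $\sum_Cp_C=\sum_i\tau_i+\delta|G|$ with $0<\delta\le1$. Take $\eta=\delta/2$ and start from trivial filtrations.

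At any time, some $C$ satisfies $\sum_iq(K_{i,C})\le p_C-\delta$. Promote each $B_i$ by $K_{i,C}$, and repeat this $S$ times. Let $P\le S$ be the sum of the chosen values $p_C$. The ratio $\deg F/\dim F$ is at most the height, so Lemma 4.1(c) and (3) give
$$P\le(1+\eta)\Big(\eta^{-1}\sum_i\ln\dim B_i+P-\delta S\Big).$$
This is false for large $S$. ∎

The same process finds a subspace of an unknown space $Z$ that has a short description.

**Lemma 4.3.** *Let $Z,F\subseteq B$, with $F\neq0$, and let $0<\gamma\le1$. Suppose that $B/Z$ is $\tau$-flat and that*
$$\sum_{C\in G}\dim(F\cap K_C)\ge(\tau+2\gamma|G|)\dim F.$$
*Then there are a sequence of $S=\lceil8\gamma^{-2}\ln(2\dim B)\rceil$ elements of $G$ and an integer $t\le S+1$ with the following property. Promoting the trivial filtration by the corresponding subspaces $K_C$ gives $B^t\subseteq Z$ and $\dim(F\cap B^t)\ge\gamma\dim F$.*

*Proof.* If $Z=B$, take $t=0$. Otherwise, let $\eta=\gamma/2$, and define $p_C$ and $P$ as above. Promote $B$ and $B/Z$ in parallel, always choosing $C$ such that the image of $K_C$ in $B/Z$ has $q\le p_C-2\gamma$. By induction, the image of each $B^t$ lies in $(B/Z)^t$.

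By (3), the final height $h$ of $B/Z$ satisfies
$$h\le 4\gamma^{-1}\ln\dim B+P-2\gamma S+\eta S\le P-\gamma S.$$
Take $t=h+1$, so that $B^t\subseteq Z$. Since $B$ has height at most $S$,
$$P\dim F\le\deg F\le h\dim F+S\dim(F\cap B^t).$$
The claim follows. ∎

### 4.2 Construction for Growing Arity

**Prerequisites.** Apply Lemma 2.2 to a v-tree achieving $\mathrm{lrw}(\varphi)$. Let $b\ge2$ be a power of two. Keeping every $(\log b)$-th level, and all leaves, gives a hierarchy with at most $b$ children per piece and depth $D=O(1+\log n/\log b)$. Our protocol runs on this hierarchy. Put
$$\gamma=\frac1{8aD},\qquad \alpha_d=\frac1a-4\gamma d>0\quad(0\le d\le D).$$

Let $x$ be the input. For a clause $C$, let $C_I$ be its part on the piece $I$. Let $K_I(C)\subseteq A_I$ consist of the functions that vanish on every valuation falsifying $C_I$. This space is zero if $C_I$ is empty. Restriction to a product set is a tensor product of restriction maps. Hence, under (1), $K_I(C)$ lies in the space (2) formed from the children's spaces $K_J(C)$.

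Each piece $I$ keeps a subspace $N_I\subseteq A_I$, also known to its parent. It is initially zero, only grows, and persists between calls. Write $B_I=A_I/N_I$, and let $\bar K_I(C)$ be the image of $K_I(C)$ in $B_I$.

For an internal piece, let $N_I^+$ be the kernel of $A_I\to\bigotimes_JB_J$, where $J$ ranges over its children. For a leaf, let $N_I^+$ consist of the functions in $A_I$ vanishing at $x$. We maintain $N_I\subseteq N_I^+$. By induction from the leaves, every function in $N_I$ then vanishes at $x$.

**Calls.** A piece $I$ at depth $d$ is called with a nonzero subspace $F\subseteq B_I$. A clause $C$ of $\varphi$ is *covered* by this call if $C_I$ is non-empty and
$$\dim(F\cap\bar K_I(C))\ge\alpha_d|C_I|\dim F.$$
The piece gives one of two replies.

- It replies **yes**. This guarantees that $x$ satisfies $C_I$ for every covered clause $C$.
- It describes a subspace $F'\subseteq F\cap(N_I^+/N_I)$ with $\dim F'\ge\gamma\dim F$. Then $N_I$ is replaced by the preimage of $F'$.

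One call to the root, with $F=A_V=\mathrm{span}(\varphi)$, computes $\varphi(x)$. Indeed, every clause is covered, so **yes** implies $\varphi(x)=1$. The other reply puts $\varphi$ in $N_V$, so it implies $\varphi(x)=0$.

A leaf sends the value of its variable. If $F\cap(N_I^+/N_I)\ne0$, this describes a suitable $F'$, because $\dim F\le2$. Otherwise the reply counts as **yes**. This is correct because $K_I(C)\subseteq N_I^+$ whenever $x$ falsifies $C_I$.

**Construction.** An internal piece $I$ lets $G$ be the set of covered clauses and works in rounds. It replies **yes** when $G$ is empty. In a round, it treats each child $J$ as follows. Put
$$e_J=\sum_{C\in G}|C_J|,\qquad\tau_J=(\alpha_{d+1}+\gamma)e_J,$$
and, for subspaces $U\subseteq A_J$,
$$\psi(U)=\sum_{C\in G}\dim(U\cap K_J(C))-\tau_J\dim U.$$
If $U\supseteq N_J$, the modular law gives
$$\dim\big((U/N_J)\cap\bar K_J(C)\big)=\dim(U\cap K_J(C))-\dim(N_J\cap K_J(C)).$$
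Thus $B_J$ is $\tau_J$-flat exactly when no $U\supseteq N_J$ has $\psi(U)>\psi(N_J)$.

Fix a space $U\supseteq N_J$ maximizing $\psi$. While $\psi(U)>\psi(N_J)$, call $J$ with $U/N_J$, stopping if it replies **yes**. Any other reply keeps $N_J$ inside $U$, so $U$ remains a maximizer. It also shrinks $\dim(U/N_J)$ by a factor of at most $1-\gamma$. After $O(\gamma^{-1}\log R)$ calls, we are therefore in one of two cases.

- The child has not replied **yes**, and $B_J$ is $\tau_J$-flat.
- The child has replied **yes**. Since $\psi(U)>\psi(N_J)$, the relative dimensions of the spaces $(U/N_J)\cap\bar K_J(C)$ sum to more than $\tau_J$. Clauses not covered by that call contribute at most $\alpha_{d+1}e_J$. So more than $\gamma e_J$ clauses of $G$ were covered, and $x$ satisfies them within $J$.

Let $e'$ be the sum of $e_J$ over the children that replied **yes**. If $e'\ge\gamma|G|$, remove from $G$ the clauses just found to be satisfied, and start a new round. Each clause meets at most $a$ children, so at least $\gamma^2|G|/a$ clauses are removed.

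Otherwise, put $e=\sum_Je_J\ge|G|$. Every $B_J$ is trivially $e_J$-flat; use this for the children that replied **yes**. By Lemma 4.2, $\bigotimes_JB_J$ is $\tau$-flat for
$$\tau=(\alpha_{d+1}+\gamma)e+\gamma|G|.$$
So is $A_I/N_I^+$, which embeds in it. On the other hand, the clauses of $G$ are covered, so
$$\sum_{C\in G}\dim(F\cap\bar K_I(C))\ge\alpha_de\dim F\ge(\tau+2\gamma|G|)\dim F.$$
Apply Lemma 4.3 with $B=B_I$ and $Z=N_I^+/N_I$. The piece replies with the sequence of clauses and the integer $t$. From these, its parent computes $F'=F\cap B^t$.

**Analysis of the cost.** The logarithm of the number of clauses is $O(a\log n)$. So each call has $L^{O(1)}$ rounds, makes $L^{O(1)}$ calls to each child, and ends with a reply of $L^{O(1)}$ bits. Each piece is called $L^{O(D)}$ times in total.

To transmit the argument of a call, the caller sends all replies received so far by itself and its ancestors. These determine the argument, and take $bL^{O(D)}$ bits. Padding all messages and all numbers of calls to their maxima fixes the order of communication. Lemma 2.3(i) now gives $\mathrm{ctw}(\varphi)\le b^2L^{O(D)}$.

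Choose $\log b=\lceil\sqrt{\log n\log L}\rceil$. Since $L\le n^{O(1)}$, this proves Theorem 3.1. ∎

### 4.3 Construction for Small Arity

For Theorem 3.2, we use the binary hierarchy of Lemma 2.2. We arrange that a child is called repeatedly only when the clauses passed to it become shorter. Put
$$\theta_j=\frac{2j-1}{2a},\qquad\eta=\frac1{20a}.$$

**Calls.** For a partial valuation $\sigma$ and a space $F$ of functions on $V$, let $F|_\sigma$ be the space of their restrictions to the subcube $\sigma$. A *probe* for a piece $I$ is a finite family of spaces $F_i$ with weights $c_i>0$, such that all subfunctions on $I$ of their elements lie in $A_I$. A probe for $I$ is also a probe for its children. Write
$$w(\sigma)=\sum_ic_i\dim(F_i|_\sigma),$$
with $w=0$ on the empty subcube.

A call to $I$ specifies a probe, an integer $j\le a$, and a partial valuation $\rho$ consistent with $x$ such that $w(\rho)>0$. A clause $C$ on $I$, not necessarily from $\varphi$, is *heavy* if $|C|\le j$ and
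$$w(\rho\wedge\neg C)\le(1-\theta_{|C|})w(\rho).$$
The piece either replies **yes**, guaranteeing that $x$ satisfies every heavy clause, or extends $\rho$ on variables of $I$ to some $\sigma$ consistent with $x$ such that $w(\sigma)\le(1-\eta)w(\rho)$.

One call to the root, with probe $\mathrm{span}(\varphi)$, $j=a$ and $\rho$ empty, computes $\varphi(x)$. All clauses of $\varphi$ are heavy, and a reply $\sigma$ means that $\varphi$ vanishes on $\sigma$. A leaf answers directly, since $\theta_1\ge\eta$.

**Construction.** An internal piece with children $J_1,J_2$ first passes its arguments unchanged to both children. If either returns a partial valuation, the piece returns it. Otherwise, only heavy clauses meeting both children remain. We call these *crossing*. If there are none, the reply is **yes**.

Start with $\sigma=\rho$ and trivial filtrations on $B_i=A_{J_i}|_\sigma$. Let $K_i(C)\subseteq B_i$ be the kernel of restriction to $\neg C_{J_i}$. The formula for mass turns the filtration of $B_i$ into a probe for $J_i$: lift each $B_i^t$ to $A_{J_i}$ and give it its coefficient in that formula. For this probe and $\sigma$, the clause $C_{J_i}$ is heavy exactly when $q(K_i(C))\ge\theta_{|C_{J_i}|}$.

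Repeat the first applicable step below.

1. If $w(\sigma)\le(1-\eta)w(\rho)$, return $\sigma$.
2. If some crossing clause $C$ has neither part heavy, promote each $B_i$ by $K_i(C)$.
3. Call both children with their probes, $j-1$ and $\sigma$. If both reply **yes**, reply **yes**. Otherwise extend $\sigma$ by one of the replies, and replace the corresponding filtered space by its image under restriction.

The replies are correct, because in step 3 every crossing clause has a heavy part.

**Analysis of the cost.** Normalize $w(\rho)=1$. Suppose that $w(\sigma)>1-\eta$ still holds after $S$ promotions and $E$ restrictions. Let $\Theta\le S$ be the sum of $\theta_{|C|}$ over the promotions. We have $\theta_i+\theta_{i'}=\theta_{i+i'}-1/(2a)$, and each restriction multiplies one mass by at most $1-\eta$. Therefore
$$1\le\mu(B_1)\mu(B_2)\le R^2\exp\!\big(\eta(\Theta-S/(2a))-\eta E\big). \tag{4}$$
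By Lemma 4.1(b), the sum of the two heights has never exceeded
$$h=(1+\eta)\big(2\eta^{-1}\ln R+\Theta-S/(2a)\big).$$

View each $F_i|_\sigma$ inside $B_1\otimes B_2\otimes Z$, where $Z$ is the trivially filtered space of all functions of the other unassigned variables. Consider $\sum_ic_i\deg(F_i|_\sigma)$. By Lemma 4.1(c), a promotion raises it by at least
$$w(\sigma)-w(\sigma\wedge\neg C)\ge\theta_{|C|}-\eta.$$
A restriction lowers it by at most $h$ times the loss in $w$, and these losses total at most $\eta$. Its final value is at most $h$. Hence $\Theta-\eta S\le(1+\eta)h$, which gives
$$\Big(\frac1{2a}-4\eta\Big)S=O(\eta^{-1}\log R).$$
Thus $S=O(a^2\log R)$, and (4) gives the same bound on $E$.

Along a chain of nested calls, step 3 is used at most $a-1$ times, at a choice of $O(\log n)$ depths. So each piece is called $L^{O(a)}$ times. By induction on $j$, each reply assigns $L^{O(j)}$ new variables. Transmit arguments and pad as in Section 4.2. The protocol has cost $L^{O(a)}$, and Lemma 2.3(i) proves Theorem 3.2. ∎

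## 5 Lower Bound for a Fixed V-Tree

We now construct formulas with long clauses for which the converse fails. The notation of Section 4 is no longer used. Let $k$ be a large integer, and put
$$r=k^{80},\qquad m=r^{18},\qquad N=km^2.$$
Asymptotic notation refers to $k\to\infty$. We have not optimized the exponents.

Let $\Gamma$ be a directed multigraph without loops, with $m$ vertices and edges $1,\dots,N$. The CNF $\varphi_\Gamma$ has one clause per vertex and one variable per edge. The variable of an edge $(u,v)$ occurs positively in $u$ and negatively in $v$. Thus two adjacent clauses cannot both be false. A *random* $\Gamma$ has independent, uniformly distributed edges.

### 5.1 A Small nOBDD

Put $h=10m^2\ln m$. We call $\Gamma$ *well mixed* if, for every interval of $\ell\ge1$ consecutive edges, every vertex set spanning no edge of the interval has size at most $1+h/\ell$.

A random $\Gamma$ is well mixed with probability $1-o(1)$. Indeed, a set of size $s>1+h/\ell$ spans no such edge with probability at most $\exp(-\ell s(s-1)/m^2)\le m^{-10s}$. Take a union bound over the sets and the at most $N^2$ intervals.

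**Lemma 5.1.** *If $\Gamma$ is well mixed, then any two clauses are adjacent, and $\varphi_\Gamma$ has an nOBDD of size $N^{O(1)}$ in the order $1,\dots,N$.*

*Proof.* Let $\Lambda=\lfloor h\rfloor+1=o(N)$. Any two clauses are adjacent within each interval of length $\Lambda$. We cover the models $x$ by polynomially many small OBDDs, each accepting only models.

Suppose first that some clause $v$ has no true literal in some interval of length $\Lambda$. Then every other clause has a true literal there. For each choice of $v$ and of the interval, a constant-width OBDD checks this condition and checks that $v$ is satisfied elsewhere.

Now suppose that there is no such clause. For $0\le t\le N-\Lambda$, let $d_v(t)\le\Lambda$ be the distance from $t$ to the next variable giving $v$ a true literal. The clauses with $d_v(t)>\ell$ span no edge among the next $\ell$ edges. Hence
$$\sum_vd_v(t)\le m+\sum_{\ell=1}^{\Lambda-1}(1+h/\ell)=O(m^2\log^2m).$$

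Choose a list of $\lceil2m\ln m\rceil$ independent uniform clauses. Scan the input once, waiting for a true literal of the first clause, then of the second, and so on. Stop if position $N-\Lambda$ is passed. The expected distance traveled is $O(m^2\log^3m)=o(N)$. So, with probability at least $1/2$, the list contains every clause and the scan completes it.

As in Newman's argument [16], some $N+1$ lists then suffice for all of the at most $2^N$ models under consideration. Discard the lists that omit a clause. The scan for each remaining list is an OBDD of polynomial size that accepts only models. ∎

### 5.2 Regions, Windows and Blocks

Fix a v-tree $\mathcal T$ on the $N$ variables and a hierarchy given by Lemma 2.2. We define *regions*, *windows* and *blocks* to be the maximal pieces of the hierarchy with at most $r^2m/k$, $rm/k$ and $m/k$ variables, respectively. They form nested partitions of the variables.

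Within a piece of size at most $s$, each level of the hierarchy has at most $s/\ell$ pieces of size greater than $\ell$. The depth is $O(\log N)=o(k)$. So there are at most $k^3m/r^2$ regions, at most $kr$ windows per region, and at most $kr$ blocks per window.

Let $d_0=7200$. We call $\Gamma$ *sparse for $\mathcal T$* if it satisfies the following conditions.

- **(S1)** Each clause has at most $d_0$ variables in each block, at most $r$ in each window, and at most $r^2$ in each region. It has at least $m$ positive literals in total.
- **(S2)** In each region, every set of $s$ clauses, with $1\le s\le r^2$, spans fewer than $3s$ edges.

**Lemma 5.2.** *A random $\Gamma$ is sparse for $\mathcal T$ with probability $1-o(1)$, uniformly in $\mathcal T$.*

*Proof.* A given clause has $d_0$ or more variables in a given block with probability at most $(2/k)^{d_0}=O(m^{-5})$. There are at most $m^4$ such pairs. The other parts of (S1) follow from Chernoff bounds.

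For (S2), fix a region and $2\le s\le r^2$. The probability that some $s$ clauses span at least $3s$ edges is at most
$$m^s\big(r^2m\cdot s^2/m^2\big)^{3s}\le m^{-s}.$$
Sum over $s$ and over the at most $m$ regions. ∎

The rest of this section proves the following.

**Proposition 5.3.** *For all large $k$, if $\Gamma$ is sparse for $\mathcal T$, then $\varphi_\Gamma$ has no protocol of cost at most $k$ on $\mathcal T$.*

Suppose that such a protocol exists. Consider a piece $I$ and a transcript of its boundary edges. A valuation of $I$ is *consistent* with the transcript if, on receiving its incoming bits, $I$ emits its outgoing bits. We say that $I$ *certifies* a clause if the clause has a true literal in $I$ under every consistent valuation. The certified set depends only on the transcript, so it has at most $4^k$ possible values for each piece.

In any run, we can independently replace the inputs of disjoint subpieces by consistent valuations without changing the messages outside them. Therefore, if subpieces partition the variables of $I$, each clause certified by $I$ is certified by one of them. In an accepting run, the whole tree certifies every clause. Some region then certifies at least
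$$M:=r^2/k^3$$
clauses. We will construct an accepting run in which no region does so.

The idea is to guess which clauses a window is about to certify, and to make a few of them false throughout that window. This gives true literals to their neighbors. Our first step ensures that the region cannot make much use of those neighbors.

### 5.3 Choosing the Marked Clauses

For each region, and each of its possible certified sets of size at least $M$, fix a subset of size $M$. Call it a *target* of the region.

For a target $W$, let $g(v)$ be the number of neighbors of a clause $v$ in $W$, using only edges of the region. Call $v$ a *hub* if $g(v)\ge13$. Apply (S2) to the union of $W$ and any set of at most $M$ hubs. It shows that the values $g(v)$ of these hubs sum to less than $12M$. So there are fewer than $M$ hubs, and
$$\sum_{v\text{ a hub}}g(v)<12M. \tag{5}$$

Make the following choices independently. For each clause, choose one of its positive literals uniformly and *preset* that variable to $1$. Also *mark* each clause with probability $p=1/200$. Every extension of the preset values is a model. We call a clause *eligible* in a region if it is marked and its chosen variable lies outside that region.

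**Lemma 5.4.** *These choices can be made so that, for every region and each of its targets $W$:*

1. *At least $pM/2$ clauses of $W$ are eligible.*
2. *For each clause $v$ and each window of the region, $v$ has at most $2p\min(g(v),r)+k^2$ marked neighbors in $W$ through edges of that window.*
3. *The sum of $\min(g(v),r)$ over the marked hubs is at most $24pM+k^2r$.*

*Proof.* By (S1), clauses are eligible independently, each with probability at least $p(1-r^2/m)$. So the first claim fails with probability $e^{-\Omega(M)}$.

A sum of independent $[0,1]$-valued variables with mean at most $\mu$ exceeds $2\mu+k^2$ with probability at most $e^{-k^2}$. This gives the second claim by (S1), and the third by (5), after dividing by $r$. There are only $4^km^{O(1)}$ events to consider. ∎

Fix such choices from now on.

### 5.4 The Adversary

As in [8], we keep a large set of possible inputs for each participant and control it through entropy.

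**State of a block.** Each block $B$ has some fixed variables, initially the preset ones. It has a non-empty set $X_B$ of valuations of its other, *free* variables, initially containing all valuations. Its *deficiency* is
$$\Delta_B=(\text{number of free variables})-\log|X_B|.$$
Probabilities and entropies in $B$ refer to the uniform distribution on $X_B$.

Let $y_v$ be the tuple of free variables of $B$ occurring in a clause $v$. Let $\pi_B(v)$ be the probability that all literals of $v$ on $y_v$ are false. Put $\beta=2^{-d_0-1}$.

- A clause $v$ is *weak* in $B$ if $\pi_B(v)<\beta$.
- A clause $v$ is *influential* in $B$ if some clause $z$ satisfies $|y_v|-H(y_v\mid y_z\setminus y_v)>k^{-22}$.

**Lemma 5.5.** *A block $B$ has $O(\Delta_B)$ weak clauses and $O(k^{22}\Delta_B)$ influential clauses.*

*Proof.* Choose a witness $z(v)$ for each influential clause $v$. Draw an arc from $v$ to every other influential clause containing a variable of $y_v$ or $y_{z(v)}$. Out-degrees are at most $4d_0$, so there is an independent set $S$ containing a constant fraction of these clauses.

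The tuples $y_v$ for $v\in S$ are disjoint, and each $y_{z(v)}\setminus y_v$ avoids all of them. Conditioning on the remaining free variables and using subadditivity gives
$$\Delta_B\ge\sum_{v\in S}\big(|y_v|-H(y_v\mid y_{z(v)}\setminus y_v)\big)\ge k^{-22}|S|.$$
For a weak clause, $|y_v|-H(y_v)$ is at least a positive constant. The same argument applies with $z(v)=v$. ∎

**State of a window.** To *protect* a clause in a window $U$ is to fix all of its free literals in $U$ to false, restricting the sets $X_B$ accordingly.

Initially, the clauses eligible in the region are *open* in $U$. An open clause becomes permanently *closed* in $U$ as soon as one of the following happens.

- **(a)** It is weak in a block of $U$ just after that block has emitted a bit.
- **(b)** It is weak in a block of $U$ just after the protection in $U$ of a clause that was influential in that block.
- **(c)** It is influential in more than $k^{48}$ blocks of $U$.
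- **(d)** It is protected in some window of the region, or an edge of $U$ joins it to a clause protected in $U$.

An open clause therefore has no fixed true literal in $U$. We only protect open clauses, so each clause is protected in at most one window per region.

Let $\mathcal W_U$ consist of the empty set and all possible certified sets of $U$. A member is *alive* if it contains no clause protected in $U$. Its *score* is the number of its clauses closed in $U$ for reason (a). Following the potential method of Erdős and Selfridge [9], put $\eta=k^6/r$ and
$$\Phi_U=\sum_{W\in\mathcal W_U\text{ alive}}(1+\eta)^{\mathrm{score}(W)}.$$
The empty set ensures that $\Phi_U\ge1$. An open clause is *heavy* if the alive sets containing it contribute at least $k^{-8}\Phi_U$.

**Strategy.** We follow the protocol's order of communication. Before a block $B$ of a window $U$ emits a bit, we protect heavy clauses of $U$, one at a time, until none remains. We then give the bit its most frequent value on $X_B$ and restrict $X_B$ accordingly. Bits sent by nodes outside the blocks are determined by earlier bits.

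At the end, every input in the product of the sets $X_B$, together with the fixed values, produces the transcript that we have constructed.

**Lemma 5.6.** *The sets $X_B$ stay non-empty, and fewer than $k^{10}$ clauses are protected in each window $U$. At the end, the set certified by $U$ contains no open clause, and contains $O(r/k^5)$ clauses closed for reasons (a), (b) or (c).*

*Proof.* We analyze the run in $U$ up to its $k^{10}$-th protection, and will show that this protection is never reached.

*Protections are possible.* Suppose that we protect a clause $v$ that is not influential in $B$. Let $z$ remain open, so that $y_z$ and $y_v$ are disjoint. By Pinsker's inequality, the distribution of $(y_v,y_z)$ is within total variation distance $k^{-11}$ of the product of the uniform distribution and the distribution of $y_z$. Since $|y_v|\le d_0$, the protection changes $\pi_B(z)$ by $O(k^{-11})$. Taking $z=v$ in the definition of influence also shows that it increases $\Delta_B$ by $O(k^{-11})$.

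Initially, and after every other kind of change to $B$, all open clauses have $\pi_B\ge\beta$, by (a) and (b). Hence every open clause always has
$$\pi_B\ge\beta-O(k^{10}k^{-11})\ge\beta/2. \tag{6}$$
So protections leave $X_B$ non-empty, and each increases $\Delta_B$ by $O(1)$.

*Few clauses are closed.* Let $i_B$ count the protected clauses that were influential in $B$ when they were protected. By (c), $\sum_Bi_B\le k^{58}$. A block emits at most $2k$ bits, each increasing its deficiency by at most one. Thus
$$\Delta_B=O(k+i_B)=O(k^{10}).$$
Lemma 5.5 now gives the following bounds.

- Reason (a) closes $\sum_B2k\cdot O(k+i_B)=O(k^3r)$ clauses in total, and $O(k^{10})$ after any one bit.
- Reason (b) closes $O(k^{58}k^{10})=O(r/k^5)$ clauses.
- Each of the at most $kr$ blocks passes through $O(k^{10})$ states, each with $O(k^{32})$ influential clauses. So reason (c) closes $O(k^{43}r/k^{48})=O(r/k^5)$ clauses.

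*The potential stays small.* Suppose that a bit closes $s$ clauses for reason (a). None of them was heavy just before that bit, and $\eta s\le1$. Using $(1+\eta)^j\le1+2\eta j$ for $0\le j\le s$, we see that $\Phi_U$ grows by a factor of at most $1+2\eta k^{-8}s$. The product of all these factors is
$$\exp\big(O(\eta k^{-8}k^3r)\big)=e^{O(k)}.$$
Initially $\Phi_U\le4^k+1$, and each protection multiplies it by at most $1-k^{-8}$. Since $\Phi_U\ge1$, there are only $O(k^9)<k^{10}$ protections. Moreover, every alive set has score $O(k/\eta)=O(r/k^5)$.

*The certified set.* A clause protected in $U$ has no true literal in $U$, so the set finally certified by $U$ is alive. Its score bounds the number of its clauses closed for reason (a). It contains no open clause, since (6) lets us falsify such a clause in all blocks of $U$ simultaneously. ∎

*Proof of Proposition 5.3.* The run respects the preset values, so it accepts. Some region therefore certifies one of its targets $W$. By Lemma 5.4, at least $pM/2$ clauses of $W$ are eligible. Each is certified by a window of the region, and hence is closed in that window by Lemma 5.6.

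Over all windows, reasons (a), (b) and (c) account for $kr\cdot O(r/k^5)=o(M)$ of these clauses. At most $k^{11}r=o(M)$ clauses are protected in the region. Every remaining eligible clause of $W$ is a marked neighbor of a protected clause, through the window in which that clause was protected.

Protected clauses are marked, and each is protected in just one window of the region. Apply the last two claims of Lemma 5.4, treating hubs and other clauses separately. The number of these neighbors is at most
$$2p(24pM+k^2r)+k^{11}r(24p+k^2)=48p^2M+o(M).$$
But $48p^2<p/2$, a contradiction. ∎

## 6 Lower Bound: General Case

It remains to make one formula hard for all v-trees. We use selector variables, in the manner of [19, 21].

**Theorem 6.1.** *There is an absolute constant $c>0$ with the following property. For every $0<\varepsilon\le1$ and all large $n$, there is a CNF $\varphi$ on $n$ variables, of size $n^{O(1)}$ and arity at most $n^\varepsilon$, such that:*

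1. *$\varphi$ has an nOBDD of size $n^{O(1)}$;*
2. *$\neg\varphi$ has a uOBDD of size $n^{O(1)}$, so that $\mathrm{lrw}(\varphi)=O(\log n)$;*
3. *$\mathrm{ctw}(\varphi)\ge n^{c\varepsilon}$.*

*Proof.* Keep the parameters of Section 5, and let $j=\lceil2\log N\rceil$. Choose $2^j$ independent random graphs $\Gamma_i$, each conditioned on being well mixed.

By Lemma 5.2, each is sparse for a given v-tree with probability at least $1/2$. There are fewer than $2^{N^2}$ v-trees on $N$ variables. So we can fix the graphs such that, for every v-tree, at least one of them is sparse for it.

Add $j$ selector variables encoding an index $s$, and define
$$\psi=\bigwedge_i\ \bigwedge_{C\in\varphi_{\Gamma_i}}\big((s\ne i)\vee C\big).$$
Since $s\ne i$ is a disjunction of literals, $\psi$ is a CNF of size $N^{O(1)}$.

An nOBDD for $\psi$ reads the selector and then applies Lemma 5.1. Any two clauses of $\psi$ contain opposite literals, either on the selector or by Lemma 5.1. So $\neg\psi$ is a disjunction of mutually exclusive terms, and has a polynomial-size uOBDD.

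By Lemma 2.3(ii), $\psi$ has a protocol of cost $O(\mathrm{ctw}(\psi)+1)$ on some v-tree. Fixing the selector gives protocols for all the $\varphi_{\Gamma_i}$ on one common v-tree. One of these graphs is sparse for it. Proposition 5.3 gives $\mathrm{ctw}(\psi)=\Omega(k)$.

Finally, choose $k$ as large as possible subject to $N+j\le n^\varepsilon$. Then $k=n^{\Omega(\varepsilon)}$. Obtain $\varphi$ by adding unit clauses on $n-N-j$ fresh variables. Both diagrams stay of polynomial size, and $\psi$ is a restriction of $\varphi$, so the treewidth bound persists. ∎

## 7 Conclusion

Consider the families of CNFs, or of DNFs, whose arity is at most $a(n)\ge1$. Corollary 3.3 and Theorem 6.1 show that circuit treewidth $n^{o(1)}$ characterizes structured representations of size $2^{n^{o(1)}}$ on all these families exactly when $a(n)=n^{o(1)}$. Here the representations are SDNNFs for CNFs and d-SDNNFs for DNFs. Neither monotonicity nor a bound on degree is needed.

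Several questions remain. We do not know whether Theorem 3.1 can be improved to a bound polynomial in $L$. Our lower bound uses the sequential evaluation of a circuit, and we have not shown that the CNFs of Theorem 6.1 require large d-SDNNFs. Finally, our results do not address the question of [2] on unstructured d-DNNFs for arbitrary DNFs of large treewidth.
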